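# Quantum Hamiltonian Descent on Ising Machines with Logarithmically Many Qubits per Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum Hamiltonian Descent (QHD) has been run on transverse-field Ising machines through encodings that spend $r$ qubits on each variable discretized at resolution $r$. We show that logarithmically many suffice on the same idealized machine, with fixed two-body couplings and two global controls proportional to the QHD schedule. For box-constrained quadratic programs and an infinite sequence of resolutions, we construct a code with $\log_2 r+O(\log\log r)$ qubits per variable. For a fixed instance and schedule, it reproduces finite-difference QHD with operator-norm error $O(r^{-1/2}\log r)$. A second construction handles any $d$-variable objective computed by $s$ Boolean gates. Given fixed bounds on the schedule and objective, it reaches error $\epsilon$ with $O(d\log r+s+\log(1/\epsilon))$ qubits. Both constructions assume noiseless evolution, unrestricted connectivity, polynomially large energies and an encoded initial state. We also prove lower bounds. The $\log\log r$ term is necessary for codes that place the grid on basis states isolated by a quadratic penalty. A full $r$ qubits are necessary for each variable of a product that such a code represents exactly, and for every variable if the encoding subspace is exactly invariant.

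---

Quantum Hamiltonian Descent, introduced by Leng, Hickman, Li and Wu [1], minimizes a function $f$ by evolving a particle under the Hamiltonian $a(t)(-\frac12\Delta)+b(t)f(x)$. Much of its appeal is that it can run on analog hardware. The hardware model of [1] is the **Quantum Ising Machine** (QIM), in which the only time-dependent quantities are the strength of a uniform transverse field and the overall scale of a two-body Ising energy.

The Hamming encoding of [1] fits quadratic programs into this model. It uses $r$ qubits for a variable with $r+1$ grid points, and it replaces the finite-difference Laplacian by a different tridiagonal matrix. Its authors suggest that the machine's limited programmability forces the use of an exponentially small subspace [1, Appendix F.3]. The later unary embedding [2, 3] restores the Laplacian and allows sums of two-variable terms, but still uses $r$ qubits per variable. Digital implementations need only $O(\log r)$ [1, 5].

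The closest earlier step toward closing this gap is due to Chang, McElvain, Rrapaj and Wu [4]. They obtain the Laplacian from a transverse field on $O(\log r)$ qubits, by confining the state to a long induced cycle in the hypercube. Their potential is a Walsh series, which in general contains many-body terms. This obstruction is real: we prove that on a grid of basis states, representing even $x_1x_2$ exactly by two-body couplings takes $r$ qubits per variable. We give two ways around it.

| Encoding | Qubits | Objectives realized by two-body couplings |
|---|---|---|
| Hamming [1] | $dr$ | quadratic, with a modified kinetic term |
| Unary [2, 3] | $dr$ | sums of one- and two-variable terms |
| Theorem 1 | $d(\log_2 r+O(\log\log r))$ | quadratic |
| Theorem 2 | $O(d\log r+s+\log(\Lambda/\epsilon))$ | any circuit with $s$ gates |

*Table 1. Encodings of QHD in a QIM. Here $\Lambda$ bounds the schedule and the objective, and $\epsilon$ is the error.*

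## A binary counter in place of a unary register

Our first construction rests on the observation that the potential need not be accurate at every grid point. Consider a binary counter that counts from $0$ to $2^q-1$, flipping one bit at a time, and regard each intermediate configuration as a grid point. The displayed number is linear in the bits, so any quadratic function of several counters is an Ising energy. The display is badly wrong during a long carry. However, long carries are rare, and the kinetic term prevents the wave function from staying on them.

It remains to make the transverse field run the counter. We construct a quadratic polynomial whose zero set has the counter's history as a connected component. A controller of $O(\log q)$ qubits uses two checksums to release one memory bit at a time. Each register therefore devotes an inverse-polynomial fraction of its Hilbert space to the code, and on that subspace the transverse field is exactly the finite-difference matrix. For a fixed quadratic program and schedule, the simulation error is $O(r^{-1/2}\log r)$, uniformly over encoded initial states (Theorem 1). The transverse field has the same strength as in the unary embedding.

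## Objectives beyond quadratic programming

Our second construction attaches to every grid point a copy of the history of a circuit evaluating $f$. We arrange these histories so that the lowest band of the transverse field has one state per grid point, each with inverse-polynomial weight on the completed computation. Within that band, the machine follows QHD to any prescribed accuracy (Theorem 2).

This covers objectives that couple arbitrarily many variables, and the code lies in the ground space of its penalty. The qubit count is linear in the circuit size. The cost is a polynomially stronger transverse field.

## Where the savings stop

Every encoding needs $d\log_2(r+1)$ qubits by dimension counting, so the leading term of Theorem 1 is optimal. Theorem 3 gives three finer bounds.

First, if the transverse field must preserve the encoding subspace exactly, as in [1], then $dr$ qubits are necessary. The Hamming encoding is thus optimal under its own rules.

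Second, if grid points are basis states isolated by a quadratic penalty, each variable needs $\log_2r+(\frac12-o(1))\log_2\log_2r$ qubits. At the resolutions of Theorem 1, the optimum in this class is therefore $\log_2r+\Theta(\log\log r)$.

Third, a grid of basis states with $O(\log r)$ qubits per variable must misrepresent $x_1x_2$ by $\Omega(1/\log r)$ somewhere. The error in the dynamics of Theorem 1 is far smaller than this unavoidable error in its potential.

## Conclusions

Fixed two-body couplings and global controls do not force a unary encoding of continuous variables. An ideal QIM can follow the QHD schedule on a quadratic program with asymptotically as few qubits as it takes to store a grid point. Whether this saving survives noise and sparse connectivity remains open (Section F).

---

# Supplementary Materials

## A. Model and tools

### A.1 QHD and Quantum Ising Machines

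Let $\hat A_d$ be the adjacency matrix of the grid $\{0,\dots,r\}^d$, and let $\hat F|j\rangle=f(j/r)|j\rangle$. Up to a scalar, finite-difference QHD on $[0,1]^d$ [1, Appendix F.2] has Hamiltonian
$$\hat H(t)=-a(t)\frac{r^2}{2}\hat A_d+b(t)\hat F,\qquad 0\le t\le T .$$
In the notation of [1], $a=e^{\varphi_t}$ and $b=e^{\chi_t}$.

**Assumption 1.** The functions $a,b$ are positive and continuously differentiable. A number $\Lambda\ge2$ bounds $T$, $a$, $b$, $1/a$, $1/b$, $|\dot a|$, $|\dot b|$ and $\sup_{[0,1]^d}|f|$.

An $n$-qubit QIM has Hamiltonian
$$H(t)=-A(t)S_x+B(t)H_P,\qquad S_x=\sum_{i=1}^n\sigma_x^{(i)},$$
where $H_P$ multiplies $|z\rangle$ by a fixed quadratic polynomial in $z\in\{0,1\}^n$. Throughout, "quadratic" means of degree at most two. We write $\hat U(t)$ and $U(t)$ for the two propagators.

**Definition 1.** The QIM *simulates QHD with error $\epsilon$* if there is an isometry $V$ such that:

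1. the code states $V|j\rangle$ have disjoint supports in the computational basis;
2. for every $t\le T$, we have $\|U(t)V-V\hat U(t)\|\le\epsilon$ after multiplying $U(t)$ by a global phase.

A computational-basis measurement then samples the QHD output distribution within total variation distance $\epsilon$.

**Connections to universality results.** Bravyi and Hastings [6] simulate local stoquastic Hamiltonians by transverse-field Ising models. Their reduction has polynomial qubit overhead and varies individual couplings along an annealing path. Werner [7] shows that the globally driven model is polynomially equivalent to quantum circuits, which offers an indirect route through digital QHD. In our constructions, $A$ and $B$ are constant multiples of $a$ and $b$, and the qubit overhead is linear or smaller.

### A.2 Strong penalties

The following is a standard strong-coupling estimate; compare [2, 11]. It does not require the penalty to be nonnegative. Confinement to an excited level is also the mechanism of Rydberg facilitation [15].

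**Lemma 1.** Let $M$ be Hermitian with no eigenvalue of modulus in $(0,1)$, and let $\Pi$ project onto $\ker M$. Let
$$H(t)=g\,\omega(t)M+R(t),$$
where $g>0$, $\omega\in\{a,b\}$, and $R$ is Hermitian with $\|R\|,\|\dot R\|\le N$ for some $N\ge1$. On $\ker M$, the propagators of $H$ and $\Pi R\Pi$ differ by at most $6N^2\Lambda^4/g$ for $t\le T$.

*Proof.* Let $\phi(t)\in\ker M$ be a unit solution of $i\dot\phi=\Pi R\phi$. Put $\chi=-(g\omega)^{-1}M^+R\phi$, where $M^+$ is the pseudoinverse, so $\|M^+\|\le1$. Then
$$(i\partial_t-H)(\phi+\chi)=i\dot\chi-R\chi .$$
We have $\|\chi\|\le N\Lambda/g$, and the right side has norm at most $(N\Lambda+N\Lambda^3+2N^2\Lambda)/g$. Apply Duhamel's formula and add the two endpoint values of $\|\chi\|$. ∎

### A.3 Constraints as quadratic polynomials

A *tree variable* takes values in the vertices of a rooted tree. It uses one qubit per edge, set to $1$ when that edge lies between the root and the value. For a path, this is the domain-wall encoding [10].

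Two valid strings differ in one bit exactly when their values are adjacent. On valid strings, the indicator of a value is affine: it is the qubit of the parent edge (or $1$ at the root) minus the qubits of the child edges.

**Lemma 2.** Let $P,P'$ be quadratic with integer coefficients, and let $C>\max|P'|$ be an integer. Then $CP+P'$ vanishes exactly where both $P$ and $P'$ vanish. It is nonnegative if $P\ge0$ everywhere and $P'\ge0$ on $\{P=0\}$.

In particular, the assignments to tree variables that avoid a list of forbidden pairs of values form the zero set of a nonnegative quadratic polynomial with integer coefficients of size $\mathrm{poly}(n)$.

*Proof.* Where $P\neq0$, we have $|CP|>|P'|$. This gives the first two claims.

For the last claim, let $P$ be the sum of $z_{e'}(1-z_e)$ over edges $e'$ directly below an edge $e$, plus the sum of $z_ez_{e'}$ over sibling edges. Its zeros are the valid strings. Let $P'$ be the sum, over forbidden pairs, of the product of the two indicators. ∎

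## B. Implementation of QHD for quadratic programming

**Theorem 1.** For every $q\ge2$, there are a resolution $r$ with $2^q\le r=O(2^q\log q)$ and strings $z_0,\dots,z_r$ of length $q+O(\log q)$ with the following property.

Let $f$ be quadratic in $d$ variables, and suppose Assumption 1 holds. Then a QIM with
$$A(t)=\tfrac12r^2a(t),\qquad B(t)=b(t),\qquad V|j\rangle=|z_{j_1}\rangle\otimes\cdots\otimes|z_{j_d}\rangle$$
simulates QHD with error $O(d\Lambda^7r^{-1/2}\log r)$. The coefficients of $H_P$ have size $\mathrm{poly}(d,r,\Lambda)$.

The strings come from the next proposition, proved in Section C.

**Proposition 1 (Counter code).** For every $q\ge2$, there are a quadratic polynomial $P$ on $q+O(\log q)$ bits, with integer coefficients of size $\mathrm{poly}(q)$, and a linear function $\xi$ with values in $[0,1]$, such that:

1. one connected component of the subgraph of the hypercube induced on $\{P=0\}$ is a path $z_0,\dots,z_r$, with $2^q\le r=O(2^q\log q)$;
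2. the errors $\delta_j=\xi(z_j)-j/r$ satisfy $\sum_{j=0}^r\delta_j^2=O(q\log q)$.

*Proof of Theorem 1.* Use $d$ registers $z^{(1)},\dots,z^{(d)}$, and set
$$H_P=gM+F,\qquad M=\sum_{k=1}^dP(z^{(k)}),\qquad F=f\big(\xi(z^{(1)}),\dots,\xi(z^{(d)})\big).$$
This polynomial is quadratic because $\xi$ is linear. Let $\Pi$ project onto $\ker M$. By Lemma 1, some $g=\mathrm{poly}(d,r,\Lambda)$ allows us to replace $H$ by $\Pi(-AS_x+bF)\Pi$ at a cost of $1/r$.

A bit flip affects one register, so it preserves $M$ only if it preserves that register's value of $P$. Hence the range of $V$ is invariant under the compressed Hamiltonian. On this range, the Hamiltonian is
$$aK+b\tilde F,\qquad K=-\tfrac12r^2\hat A_d,\qquad \tilde F=V^\dagger FV .$$
It remains to compare the evolutions with potentials $\tilde F$ and $\hat F$.

Markov's inequality for quadratic polynomials gives $|\partial_kf|\le8\Lambda$ on the box. Let $W_k$ multiply $|j\rangle$ by $\delta_{j_k}$. Then
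$$\|(\tilde F-\hat F)\psi\|\le8\Lambda\sum_{k=1}^d\|W_k\psi\|\quad\text{for every }\psi. \tag{B.1}$$

Change time to $\tau=\int_0^ta$, which ranges over $[0,S]$ with $S\le\Lambda^2$. The target equation becomes $i\partial_\tau\psi=(K+\lambda\hat F)\psi$, where $\lambda=b/a\le\Lambda^2$. Since $\int\lambda\,d\tau=\int b\,dt\le\Lambda^2$, we also have $\|\lambda\|_{L^2}\le\Lambda^2$.

Lemma 3 below gives
$$\|W_ke^{-i\tau K}\phi\|_{L^2(0,S)}\le\sigma\|\phi\|,\qquad \sigma=O(\Lambda r^{-1/2}\log r).$$
A unit solution of the target equation satisfies
$$\psi(\tau)=e^{-i\tau K}\psi(0)-i\int_0^\tau e^{-i(\tau-\tau')K}\lambda(\tau')\hat F\psi(\tau')\,d\tau' .$$
Minkowski's inequality therefore gives $\|W_k\psi\|_{L^2(0,S)}\le\sigma(1+\Lambda^3)$.

Finally, apply Duhamel's formula, (B.1) and the Cauchy–Schwarz inequality. At every time, the two evolutions of $\psi(0)$ differ by at most
$$\int_0^S\lambda\,\|(\tilde F-\hat F)\psi\|\,d\tau\le8d\Lambda^3\sigma(1+\Lambda^3)=O(d\Lambda^7r^{-1/2}\log r).\qquad∎$$

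The next lemma is a lattice version of a familiar estimate for the Schrödinger equation on a circle; see [13]. We use the Montgomery–Vaughan inequality [12]: if real numbers $\omega_m$ are pairwise at least $\gamma$ apart, then
$$\int_0^S\Big|\sum_mc_me^{-i\omega_m\tau}\Big|^2d\tau\le\Big(S+\frac{2\pi}{\gamma}\Big)\sum_m|c_m|^2 .$$
Summing over coordinates extends it to vector coefficients.

**Lemma 3.** For $r\ge2$ and every $\phi$,
$$\int_0^S\|W_ke^{-i\tau K}\phi\|^2d\tau\le\frac{2(S+5)}{r+2}\Big(\sum_j\delta_j^2\Big)\|\phi\|^2 .$$

*Proof.* The evolution in the other coordinates is unitary and commutes with $W_k$, so we may drop it. Put $\vartheta=\pi/(r+2)$. In coordinate $k$, the eigenvalues and eigenvectors are
$$\omega_m=-r^2\cos m\vartheta,\qquad u_m(j)=\sqrt{\tfrac2{r+2}}\,\sin\big(m(j+1)\vartheta\big),\qquad1\le m\le r+1 .$$
Consecutive eigenvalues differ by at least
$$2r^2\sin(3\vartheta/2)\sin(\vartheta/2)\ge\frac{6r^2}{(r+2)^2}\ge\frac32 .$$
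Write $\phi=\sum_mu_m\otimes\phi_m$. For each $j$, apply the Montgomery–Vaughan inequality with $c_m=u_m(j)\phi_m$, using $u_m(j)^2\le2/(r+2)$. Multiply by $\delta_j^2$ and sum over $j$. ∎

## C. Construction of the counter code

The register consists of memory qubits $w_1,\dots,w_q$ and a controller. The controller moves a token through a reversible program, in the manner of Feynman's cursor [8].

### C.1 Reversible flowcharts

A *cell* is a tree variable on the path $0-\frac12-1$. A *flowchart* is a graph with one token qubit $y_u$ for each node $u$. Its nodes are of two kinds.

- A *test* prescribes values in $\{0,1\}$ for some cells. A *port* is a test that prescribes nothing.
- A *switch* belongs to one cell. It has two neighbors, both tests. They prescribe opposite values for that cell and otherwise agree.

A configuration is *legal* when the following hold.

1. The tokens occupy one node or two adjacent nodes.
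2. If a test is occupied, all cells lie in $\{0,1\}$ and the test is satisfied.
3. If a switch is occupied, all cells other than its own lie in $\{0,1\}$.

The number of tokens is enforced by the nonnegative polynomial $(\sum y_u-1)(\sum y_u-2)$. Every other condition forbids pairs of values. By Lemma 2, the legal configurations are the zeros of a quadratic polynomial $P_0$, which does not involve $w$.

The legal flips of the controller are as follows.

- With two tokens present, the only flips remove one of them.
- A lone token on a test permits a second token on any neighbor whose requirements are met.
- A lone token on a switch lets its cell move along $0-\frac12-1$. At each end, a token may be added on the matching neighbor only.

**Gates.** To implement a NOT, CNOT or Toffoli gate $G$, join two ports by one branch for each pattern $\alpha$ of the cells involved. If $G(\alpha)\ne\alpha$, the branch consists of the test $\alpha$, a switch for the target cell, and the test $G(\alpha)$. Otherwise it consists of four copies of the test $\alpha$.

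Since $G$ is a bijection, exactly one branch is available from either port. Thus the configurations before and after the gate are joined by an unbranched path of ten flips.

**Forks.** A fork on a cell $X$ has an entry port adjacent to the tests $X=0$ and $X=1$, each followed by its own exit port. Traversed backward, it merges two branches.

We compose these blocks by identifying ports, with each port shared by at most two blocks. Each block offers at most one flip at a port, so composition creates no branching.

**Arithmetic.** A *word* is a binary number stored in $\lceil\log_2(q^2+2)\rceil$ cells. Its value is affine in the qubits, including when a cell equals $\frac12$.

Suppose $\phi$ is a function of words other than $X$, computed by $O(\log q)$ Boolean gates. We implement $X\mathrel{\oplus}=\phi$ by computing $\phi$ into zeroed scratch cells, adding it bitwise to $X$, and uncomputing [9]. This takes $O(\log q)$ nodes and a number of flips independent of the data. Only $X$ and the scratch cells change, even temporarily.

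Addition, subtraction and comparison have circuits of this size. For $e=\pm1$, the update $X\leftarrow X+e$ uses a zeroed scratch word $Y$:
$$Y\mathrel{\oplus}=X+e;\qquad X\mathrel{\oplus}=Y\oplus(Y-e);\qquad Y\mathrel{\oplus}=X .$$
To fork on a comparison, compute it into a scratch cell, fork on that cell, and uncompute it on both branches.

### C.2 Releasing one memory bit

The controller has words $I,p,c,D,D'$ and cells $v_{+1},v_{-1}$. Some nodes $u$ are *marked* with an offset $e_u\in\{0,\pm1\}$. Write $|w|=\sum_kw_k$, and define
$$P_1=\sum_{k=1}^qk\,w_k-D-p\,(|w|-c)+\sum_{e=\pm1}v_e\,(D+ep-D'),$$
$$P_2=\sum_{u\text{ marked}}y_u\,(|w|-c-e_u).$$
The polynomials $4P_1$ and $2P_2$ are quadratic in the qubits and have integer coefficients. Lemma 2 gives a polynomial $P$ with zero set $\{P_0=P_1=P_2=0\}$.

A configuration is *clean* if a single token sits on an unmarked port, the scratch cells are zero, and
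$$p=D'=v_{+1}=v_{-1}=0,\qquad c=|w|,\qquad D=\sum_kk\,w_k .$$
Clean configurations satisfy $P=0$.

The **toggle block** has one entry and two exits, labeled $e=\pm1$. It consists of four steps.

1. Execute $p\mathrel{\oplus}=I$, ending at a port $u_0$. Mark every node of this step except the entry with offset $0$.
2. Join $u_0$ to an unmarked node $u_*$ with an empty test. Give $u_*$ two more neighbors, the ports $u_{+1}$ and $u_{-1}$.
3. Starting from $u_e$, execute
$$D'\mathrel{\oplus}=D+eI;\quad v_e\mathrel{\oplus}=1;\quad p\mathrel{\oplus}=I;\quad D\mathrel{\oplus}=D'\oplus(D'-eI);\quad v_e\mathrel{\oplus}=1;\quad D'\mathrel{\oplus}=D .$$
Mark every node of this step except its last port with offset $e$.
4. On unmarked nodes, execute $c\leftarrow c+e$, ending at exit $e$.

No node outside a toggle block is marked.

**Lemma 4.** Start from a clean configuration at the entry, with $I=i\in\{1,\dots,q\}$. Inside $\{P=0\}$, an unbranched path leads to the clean configuration with $w_i$ flipped and $I$ unchanged. It ends at exit $+1$ if $w_i$ has become $1$, and at exit $-1$ otherwise. Its length is $O(\log q)$ and depends only on the exit.

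*Proof.* The polynomial $P_1$ is affine in each variable separately, with these coefficients:

| Variable | $w_k$ | $p$ | $c$ | $D$ | $D'$ | $v_e$ |
|---|---|---|---|---|---|---|
| Coefficient | $k-p$ | $c-\lvert w\rvert+v_{+1}-v_{-1}$ | $p$ | $v_{+1}+v_{-1}-1$ | $-v_{+1}-v_{-1}$ | $D+ep-D'$ |

A change in one variable preserves $P_1$ exactly when its coefficient vanishes.

In step 1, $c=|w|$. Hence the token moves preserve $P_2=0$, and changes in $p$ preserve $P_1=0$. The token arrives alone at $u_*$ with $p=i$.

At this point, $w_i$ is the only memory bit that can flip. A token can be added at $u_{e'}$, for $e'\in\{0,\pm1\}$, exactly when $|w|=c+e'$. Before the flip, this permits only $u_0$. After it, this permits only $u_e$, where $e$ is the change in $|w|$. Both configurations therefore have exactly two neighbors.

In step 3, $|w|=c+e$ throughout, so $P_2=0$. The six instructions preserve $P_1$ for the following reasons, in order:

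- $v_{+1}=v_{-1}=0$;
- $D+ep-D'=0$;
- $c-|w|+e=0$;
- $v_{+1}+v_{-1}=1$;
- $p=0$ and $D=D'$;
- $v_{+1}=v_{-1}=0$.

Together they restore $p=D'=0$ and increase $D$ by $ei$. In step 4, $p=0$ and no marked node is occupied, so $c$ may change. The final configuration is clean.

No other memory flip is possible along the way. If a marked node is occupied, such a flip changes $P_2$ by $\pm1$ or $\pm2$. If none is occupied and the token is not alone at $u_*$, then $p=0$, and flipping $w_k$ changes $P_1$ by $\pm k$. Section C.1 excludes all other controller flips. ∎

Between toggle blocks, the program will change only $I$ and the scratch cells, which do not appear in $P_1$ or $P_2$. The memory is frozen there because $p=0$.

### C.3 Proof of Proposition 1

Consider two loops, each entered in a clean configuration with $I=1$.

- **Carry.** Toggle $w_I$. If it is now $1$, exit. Otherwise increment $I$, halt if $I=q+1$, and repeat.
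- **Seek.** Toggle $w_I$ twice. If it is $1$, exit. Otherwise increment $I$, halt if $I=q+1$, and repeat.

In each loop, a reversed fork on the condition $I=1$ merges the entry with the returning branch. In Seek, each exit of the first toggle leads to its own copy of the second. A halt is a port that belongs to only one block.

Identify the two entries with each other, and the two exits with each other. The program has a bounded number of instructions, so it uses $O(\log q)$ nodes and cells. The coefficients of $P$ have size $\mathrm{poly}(q)$.

Interpret the memory as $x=\sum_k2^{k-1}w_k$, and set $\xi=2^{-q}x$. Let $C_x$ be the clean entry configuration with memory $x$. For $x\ge1$, let $\nu(x)$ be the position of the lowest $1$ in $x$.

For $1\le x<2^q$, Carry started at $C_{x-1}$ exits with memory $x$ and $I=\nu(x)$. Seek started at $C_x$ exits in the same configuration. Following Carry forward and Seek backward therefore joins $C_{x-1}$ to $C_x$. The length $\ell_k=O(k\log q)$ of this segment depends only on $k=\nu(x)$, and only the lowest $k$ memory bits change along it.

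Seek from $C_0$ and Carry from $C_{2^q-1}$ halt after $O(q\log q)$ flips, at configurations of degree one. Concatenating all these segments gives a non-backtracking walk whose ends have degree one in $\{P=0\}$ and whose other vertices have degree two. It is therefore a path $z_0,\dots,z_r$ and an entire connected component.

Put $\bar\ell=\sum_{k\le q}2^{-k}\ell_k=O(\log q)$. Exactly $2^{q-k}$ values of $x$ have $\nu(x)=k$, so
$$r=2^q\bar\ell+O(q\log q).$$
Also $r\ge2^q$, since all $2^q$ configurations $C_x$ are interior vertices. This proves part 1.

For part 2, the number of $x'\in[1,x]$ with $\nu(x')=k$ is within $1$ of $2^{-k}x$. Hence every index $j$ on the segment from $C_{x-1}$ to $C_x$ satisfies $j=\bar\ell x+O(q^2\log q)$. It follows that
$$|j/r-2^{-q}x|=O(q^2\log q/r).$$
On the same segment, $|\xi(z_j)-2^{-q}x|\le2^{\nu(x)-q}$. On the two halting segments we use $|\delta_j|\le1$. Altogether,
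$$\sum_j\delta_j^2\le O(q\log q)+2\sum_{k=1}^q2^{q-k}\ell_k\,4^{k-q}+O\!\Big(\frac{q^4\log^2q}{r}\Big)=O(q\log q).\qquad∎$$

## D. Implementation of QHD for general objectives

**Assumption 2.** We have $r=2^q-1$ with $q\ge2$. A Boolean circuit with $s$ two-input gates reads the $dq$ binary digits of $j$. The value $f(j/r)$ is a quadratic polynomial in the circuit's inputs and gate outputs, and the absolute values of its coefficients sum to at most $\Lambda$.

For suitable $\Lambda$, a circuit that outputs $f$ in fixed-point notation satisfies this assumption. A quadratic program satisfies it with $s=0$.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, and let $0<\epsilon<1$. There is a QIM on
$$n=O\big(d\log r+s+\log(\Lambda/\epsilon)\big)$$
qubits that simulates QHD with error $\epsilon$. It has $B=b$, and $A$ is a constant multiple of $a$. That constant and the coefficients of $H_P$ have size $\mathrm{poly}(d,s,r,\Lambda,1/\epsilon)$. Moreover, $H_P=gP+F$ with a penalty $P\ge0$ that vanishes on the code.

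### D.1 The configuration graph

We store each coordinate in reflected Gray code $u_1,\dots,u_q$, with $u_1$ the lowest bit. Define *movable* positions as follows.

- Position $1$ is always movable.
- Position $p\in\{2,\dots,q\}$ is movable if $u_{p-1}=1$ and all bits below $u_{p-1}$ vanish.
- An extra position $q+1$ is movable if $u_1=\dots=u_{q-1}=0$.

Each codeword has exactly two movable positions. Flipping the movable positions $p\le q$ gives exactly its neighbors in $\{0,\dots,r\}$. Position $q+1$ is movable exactly at the two endpoints.

Prepend the conversion from Gray code to binary to the circuit. The result has $m=dq+s\ge2$ gates, which we list in topological order. Every wire used by $f$ is now a gate output.

Introduce these tree variables:

- $h_{k,p}$ on the path $0-1-2-3-4$, for $k\le d$ and $p\le q$. Its ends represent the two values of a Gray bit.
- $h_{k,q+1}$ on the path $0-1-2-3$.
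- A delay $y$ on the path $0-1-\cdots-\ell$, where $\ell\ge1$ will be chosen later.
- $c_1,\dots,c_m$ on stars with center $\perp$ and four leaves. The leaves of $c_i$ are the possible input pairs of gate $i$.
- $\sigma$ on a star with center $\perp$ and $4d$ leaves.

An $h$-variable is *in transit* if its value is $1$, $2$ or $3$. Impose the following rules.

1. At most one variable $h_{k,p}$ is in transit, and its position $p$ is movable in coordinate $k$.
2. If some $h_{k,p}=2$, then $y=\ell$.
3. If $c_1\neq\perp$, no variable is in transit.
4. If $c_{i+1}\ne\perp$, then $c_i\neq\perp$. If $\sigma\ne\perp$, then $c_1\ne\perp$.
5. If $c_i\neq\perp$, each recorded input agrees with the Gray bit or earlier gate that supplies it.
6. If $y>0$, some variable is in transit.

Rules 1–5 forbid pairs of values. Rule 6 is enforced by
$$[y>0]\Big(1-\sum_{k,p}[h_{k,p}\text{ in transit}]\Big),$$
which is quadratic and is nonnegative under rule 1. By Lemma 2, the allowed configurations are the zeros of a quadratic polynomial $P\geq0$ on $O(m+\ell)$ qubits, with polynomially bounded integer coefficients.

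Let $\Gamma$ be the subgraph of the hypercube induced on these configurations. Its vertices fall into three groups.

- There is one **root** for each grid point. At a root, nothing is in transit and no gate is evaluated.
- The configurations in transit form **links**. Each is a path of $L=2\ell+3$ vertices,
$$(h,y)=(1,0),\dots,(1,\ell),(2,\ell),(3,\ell),\dots,(3,0).$$
One link joins each pair of adjacent roots. Links with $p=q+1$ are attached at one end only. Thus every root, including those on the boundary, meets $2d$ links.
- Each root has an **evaluator**. Its vertices are the pairs $(i,\sigma)$, where $i\in\{1,\dots,m\}$ counts the evaluated gates. It is the Cartesian product of a path and a star, attached to the root at $o=(1,\perp)$.

Write $A_\Gamma$, $A_{\rm link}$ and $A_{\rm ev}$ for the adjacency matrices. Then $\|A_{\rm link}\|<2$, and
$$\rho:=\|A_{\rm ev}\|=2\sqrt d+2\cos\frac{\pi}{m+1}\ge3 .$$
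Set $\theta=(2/\rho)^\ell$. In the next lemma, $\mathrm{poly}(m)$ denotes bounds independent of $\ell$. Note that $d\le m$.

### D.2 The lowest band

**Lemma 5.** Suppose $\theta$ is below a suitable inverse polynomial in $m$. There are isometries $V,\tilde V$ from the grid space into $\mathbb C^\Gamma$, numbers $E_0,\kappa$, and a Hermitian matrix $Y$ such that:

1. $A_\Gamma\tilde V=\tilde V\big(E_0+\kappa(\hat A_d+Y)\big)$, with $\|Y\|\le\mathrm{poly}(m)\theta$ and $\theta^{20}/\mathrm{poly}(m)\le\kappa\le\theta$.
2. On the orthogonal complement of the range of $\tilde V$, we have $A_\Gamma\le\rho$. Also $\gamma:=E_0-\rho\ge1/\mathrm{poly}(m)$.
3. The states $V|j\rangle$ have disjoint supports, and $\|V-\tilde V\|\le\mathrm{poly}(m)\theta$.
4. The only evaluator met by $V|j\rangle$ is that of $j$. The probability $\pi_i$ that at least $i$ gates are evaluated is independent of $j$ and is at least $1/\mathrm{poly}(m)$.

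*Proof.* **Reduction to the roots.** Let $A'$ be the adjacency matrix of $\Gamma$ with the roots deleted, so $\|A'\|=\rho$. Let $C$ be the block of $A_\Gamma$ from the roots to the other vertices, so $\|C\|=\sqrt{2d+1}$.

For $E>\rho$, extend a function $\psi$ on the roots by
$$\mathcal E_E\psi=\psi\oplus(E-A')^{-1}C\psi .$$
Then $(E-A_\Gamma)\mathcal E_E\psi$ vanishes away from the roots. On the roots it equals
$$\big(\Phi(E)-\eta(E)\hat A_d\big)\psi, \tag{D.1}$$
where
$$\Phi(E)=E-2d\,[(E-A_{\rm link})^{-1}]_{11}-[(E-A_{\rm ev})^{-1}]_{oo},$$
$$\eta(E)=[(E-A_{\rm link})^{-1}]_{1L}=\frac1{\det(E-A_{\rm link})} .$$

**The center of the band.** We have $\Phi'\ge1$. The unit top eigenvector of $A_{\rm ev}$ has squared entry
$$\frac{1}{m+1}\sin^2\frac\pi{m+1}\ge\frac4{(m+1)^3}$$
at $o$. Therefore
$$\Phi(E)\le E-\frac{4}{(m+1)^3(E-\rho)} . \tag{D.2}$$

Let $E_1=2\sqrt d+2\le\rho+1$, and let $A_m$ be the adjacency matrix of the $m$-vertex path. Then $E_1-A_{\rm ev}\ge(2-A_m)\otimes I$, and
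$$[(2-A_m)^{-1}]_{i1}=\frac{m+1-i}{m+1}.$$
Hence $\Phi(E_1)\ge E_1-\sqrt d-1>0$. So $\Phi$ has a unique zero $E_0\in(\rho,E_1)$. By (D.2), $1/\mathrm{poly}(m)\le\gamma\le1$.

**The dispersion relation.** By the Neumann series, the part of the first column of $(E_0-A_{\rm link})^{-1}$ at distance at least $k$ from the first vertex has norm at most
$$\frac{(2/E_0)^k}{E_0-2}\le(2/\rho)^k. \tag{D.3}$$
Thus $\eta_0:=\eta(E_0)\le\theta^2$. Since $L\le5\ell$ and $\theta\le(2/3)^\ell$, this gives $L\eta_0\le5\theta$. The same series gives $\eta_0\ge E_0^{-L}\ge\theta^{20}$, because $\rho+1\le(\rho/2)^4$.

Consider the interval $|E-E_0|\le\gamma/(2L)$. On it, $|\eta'/\eta|\le L$, so $\eta\le2\eta_0$. Both $\Phi'$ and $|\Phi''|$ are at most $\mathrm{poly}(m)$ there.

Take $\theta$ small enough that $4d\eta_0\le\gamma/(2L)$. For each $|\mu|\le2d$, the intermediate value theorem gives a solution $E_\mu$ of $\Phi(E)=\mu\eta(E)$ with $|E_\mu-E_0|\le4d\eta_0$. Taylor's theorem then gives
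$$E_\mu=E_0+\kappa\big(\mu+O(\mathrm{poly}(m)\theta)\big),\qquad\kappa=\eta_0/\Phi'(E_0).$$
Let $\hat E$ act as $E_\mu$ on the $\mu$-eigenspace of $\hat A_d$. Then $\hat E=E_0+\kappa(\hat A_d+Y)$, with $Y$ and $\kappa$ bounded as in part 1.

**The invariant subspace.** Let $X$ equal $\mathcal E_{E_\mu}$ on the $\mu$-eigenspace. It is injective, and (D.1) gives $A_\Gamma X=X\hat E$. Hence $X^\dagger X$ commutes with $\hat E$, and the isometry $\tilde V=X(X^\dagger X)^{-1/2}$ satisfies part 1.

Its range supplies $(r+1)^d$ eigenvalues above $\rho$. Deleting the $(r+1)^d$ roots leaves no eigenvalue above $\rho$, so Cauchy interlacing shows that there are no others. This proves part 2.

**Localized code states.** Restrict $\mathcal E_{E_0}|j\rangle$ to root $j$, its evaluator, and the nearest $\ell+1$ vertices of each of its links. These vectors have disjoint supports and a common norm $N_0$, with $1\le N_0^2\le1+2d+\gamma^{-2}$. Normalize them to define $V|j\rangle$.

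Each link carries at most two discarded tails, so (D.3) gives $\|\mathcal E_{E_0}-N_0V\|\le2\sqrt d\,\theta$. The resolvent expansion gives the operator identity
$$X-\mathcal E_{E_0}=0\oplus\sum_{k\ge1}(E_0-A')^{-k-1}C\,(E_0-\hat E)^k,$$
whose right side has norm at most $8d\eta_0\|C\|/\gamma^2$.

Thus $\zeta:=\|X/N_0-V\|\le\mathrm{poly}(m)\theta$. The singular values of $X/N_0$ lie within $\zeta$ of $1$, so $\|\tilde V-V\|\le2\zeta$. This proves part 3.

**Weight on the completed circuit.** Entries of $(E-A_{\rm ev})^{-1}$ are positive and decrease with $E>\rho$. The center of the star has weight $\frac12$ on each of the star's eigenvalues $\pm2\sqrt d$, and both contribute positively to the entry below. Keeping only the positive eigenvalue at $E=E_1$ gives
$$[(E_0-A_{\rm ev})^{-1}]_{(m,\perp),o}\ge\tfrac12[(2-A_m)^{-1}]_{m1}=\frac1{2(m+1)} .$$
Hence $\pi_i\ge(2(m+1)N_0)^{-2}$ for all $i\le m$. All evaluators are isomorphic, which completes part 4. ∎

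### D.3 Proof of Theorem 2

Let $o_i(j)$ be the output of gate $i$, and write
$$f(j/r)=f_0+\sum_{i\le i'}f_{ii'}\,o_i(j)\,o_{i'}(j).$$
Let $O_i$ be the affine indicator that $c_i$ is a leaf on which gate $i$ outputs $1$. Define the quadratic polynomial
$$F=f_0+\sum_{i\le i'}\frac{f_{ii'}}{\pi_{i'}}\,O_iO_{i'} .$$
On the support of $V|j\rangle$, the product $O_iO_{i'}$ equals $o_i(j)o_{i'}(j)$ if at least $i'$ gates are evaluated, and vanishes otherwise. Lemma 5 therefore gives
$$V^\dagger FV=\hat F,\qquad\|F\|\le\Lambda\,\mathrm{poly}(m).$$

Set $A=r^2a/(2\kappa)$, $B=b$ and $H_P=gP+F$. The compression of $H$ to $\ker P=\mathbb C^\Gamma$ is $-AA_\Gamma+bF$. After adding the scalar $AE_0$, it becomes
$$\frac{\gamma r^2}{2\kappa}\,a\,M+R,$$
where
$$M=\gamma^{-1}(E_0-A_\Gamma)(I-\tilde V\tilde V^\dagger),\qquad R=-\frac{r^2a}{2}\tilde V(\hat A_d+Y)\tilde V^\dagger+bF .$$

By Lemma 5, $\ker M$ is the range of $\tilde V$, and the other eigenvalues of $M$ are at least $1$. The norms of $R$ and $\dot R$ are at most $\mathrm{poly}(m,r,\Lambda)$, independently of $\ell$. Since $\kappa\le\theta$, Lemma 1 reduces the dynamics to $\tilde V^\dagger R\tilde V$ with error $\mathrm{poly}(m,r,\Lambda)\theta$.

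A bound of the same form holds for $\|\tilde V^\dagger R\tilde V-\hat H\|$, and for the cost of replacing $\tilde V$ by $V$. By Duhamel's formula, the compressed Hamiltonian therefore simulates QHD with error $\mathrm{poly}(m,r,\Lambda)\theta$.

Choose the least $\ell$ for which Lemma 5 applies and this bound is at most $\epsilon/2$. Then
$$\ell=O(\log(mr\Lambda/\epsilon)),\qquad1/\kappa\le\mathrm{poly}(m,r,\Lambda,1/\epsilon).$$
Finally, apply Lemma 1 with the penalty $P$. A polynomially large $g$ makes the error of compressing to $\mathbb C^\Gamma$ at most $\epsilon/2$. The number of qubits is $O(m+\ell)$, as claimed. ∎

## E. Lower bounds

**Definition 2.** A *grid code* is a family of distinct strings $z_j\in\{0,1\}^n$, indexed by $j\in\{0,\dots,r\}^d$, in which two strings differ in one bit exactly when their indices are adjacent. It is *isolated* if it is a connected component of a level set of a quadratic polynomial.

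The unary code and the code of Theorem 1 are isolated grid codes. For any grid code, let $N_k$ be the set of qubits flipped by steps along axis $k$.

**Theorem 3.**

1. Suppose an isometry $V$ satisfies $S_xV=VM$, where the off-diagonal entries of $M$ are positive on grid edges and zero elsewhere. Then $n\ge dr$.
2. In a grid code, the sets $N_k$ are disjoint. If the code is isolated, then as $r\to\infty$,
$$|N_k|\ge\log_2r+\big(\tfrac12-o(1)\big)\log_2\log_2r\quad\text{for every }k .$$
3. Let $f$ be quadratic with Hessian $Q$, and suppose $Q_{kl}\ne0$ with $k\ne l$. If a quadratic polynomial $F$ satisfies $|F(z_j)-f(j/r)|\le\delta$ throughout a grid code, then
$$|N_k|\ge\frac{|Q_{kl}|-4\delta}{|Q_{kl}|/r+4\delta}.$$
In particular, $\delta=0$ forces $|N_k|\ge r$.

Part 1 covers both $\hat A_d$ and the modified kinetic matrix of [1].

*Proof.* **Part 1.** We use the standard comparison between diameter and number of eigenvalues. The operator $S_x$ has $n+1$ distinct eigenvalues, so a monic polynomial $p$ of degree $n+1$ annihilates it. Hence $p(M)=0$.

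If $n+1\le dr$, choose two grid points at distance $n+1$. Their entry in $p(M)$ is a sum of positive products over shortest paths. This is a contradiction.

**Part 2.** In a four-cycle of the hypercube, opposite edges flip the same qubit and adjacent edges flip different qubits. Apply this to the unit squares of the grid. The qubit flipped between $j_k=i$ and $j_k=i+1$ depends only on $(k,i)$. Any two such steps on different axes occur in a common square. Thus the sets $N_k$ are disjoint, and the restriction of $z_j$ to $N_k$ depends only on $j_k$.

Now suppose the code is a component of $\{P=0\}$. Put $n_k=|N_k|$, and freeze the qubits outside $N_k$ at their values in one codeword. The resulting subcube contains $r+1$ codewords. Each has at least $n_k-2$ neighbors in the subcube with $P\ne0$.

For small $\eta>0$, every such edge changes the sign of $P-\eta$ or of $P+\eta$. Kane's theorem [14] states, in degree two, that the sign of a quadratic polynomial on $\{0,1\}^N$, $N>1$, changes across at most $2^N\sqrt N(\log 2N)^{O(1)}$ edges. Therefore
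$$(n_k-2)(r+1)\le2^{n_k+1}\sqrt{n_k}\,(\log2n_k)^{O(1)} .$$
Take logarithms and use $n_k\ge\log_2r$.

**Part 3.** Fix all coordinates other than $k$ and $l$. For an assignment $u$ to the qubits $N_k$, let $G(u)$ be the value of $F$ with $j_l=r$ minus its value with $j_l=0$. The terms quadratic in $u$ cancel, so $G$ is affine.

At the codeword for $j_k=i$, the value of $G$ is within $2\delta$ of $Q_{kl}\,i/r+C$, where $C$ does not depend on $i$. Every qubit of $N_k$ flips at some step. Its coefficient in $G$ therefore has modulus at most $|Q_{kl}|/r+4\delta$.

Between $i=0$ and $i=r$, the function $G$ changes by at least $|Q_{kl}|-4\delta$. This change is at most the sum of the moduli of its $|N_k|$ coefficients, which proves the bound. ∎

## F. Limitations of the constructions

**Hardware.** The theorems concern the ideal QIM of [1]. They allow any pair of qubits to interact, and they require accurately programmed couplings with a polynomial dynamic range. The savings are in qubits: after rescaling to bounded energies, the running time is polynomial in $r$. Our constants are too large to help at the resolution $r=8$ used in the experiments of [1].

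**Accuracy and relaxation.** The bound of Theorem 1 is useful only when $r$ exceeds a polynomial in $d$ and $\Lambda$. Its code lies in an excited level of the penalty, so cooling does not protect it. Theorem 2 has neither restriction, but does not attain the leading constant $1$.

**Initial states.** Definition 1 assumes that the encoded initial state is supplied. In Theorem 1, a grid point is a computational-basis state, and a product over coordinates remains a product over registers. In Theorem 2, even a grid point is encoded by a superposition. We do not prove that these states can be prepared efficiently by annealing from the uniform superposition.
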